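# Kernel Bandits with Blurred Feedback: Algorithm and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a kernel bandit with blurred feedback, the learner earns the value of an unknown function at the point it plays, but observes only a noisy local average. We determine the minimax regret up to logarithmic factors for periodic Matérn and Hölder rewards of every smoothness $\nu$, in every dimension $d$, and for every regular blur with degree of ill-posedness $a>0$. The rate is $n^{(2\nu+s)/(3\nu+s)}$ with $s=\max\{0,\,d+2a-\nu,\,d+2a-3\}$. It is attained by an elimination algorithm that keeps sampling eliminated actions at a power-law rate. We also find the minimax exponents for misaligned sensors, for action sets with a boundary, and for Gaussian blur with the squared exponential kernel.

## 1. Introduction

Kernel bandits (Srinivas et al., 2010) model the sequential optimization of an unknown smooth function. In each round the learner plays a point, earns the function value there, and observes that value with noise. For the Matérn kernel with smoothness $\nu$ in dimension $d$, the minimax regret over $n$ rounds is $\tilde\Theta(n^{(\nu+d)/(2\nu+d)})$ (Scarlett et al., 2017; Li and Scarlett, 2022).

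Many measurements are not pointwise. A sensor has limited resolution, and a privacy mechanism may perturb the location that is measured. The feedback is then a convolution of the reward function, and recovering the reward is an ill-posed inverse problem. The existing bounds for kernelized partial monitoring (Kirschner et al., 2020, 2023) allow linear feedback of this kind, but they scale with a constant that ill-posedness makes infinite. To our knowledge, the minimax regret has remained open.

There are two natural guesses. Suppose the blur damps frequency $k$ by a factor $|k|^{-a}$, and write

$$b=d+2a,\qquad \gamma(s)=\frac{2\nu+s}{3\nu+s}.$$

Uniform exploration followed by commitment gives the regret exponent $\gamma(b)$. Paying the classical deconvolution error $n^{-\nu/(2\nu+b)}$ in every round would give $\gamma(b-\nu)$, which is the correct answer without blur. We show that for regular blurs the first guess is never right and the second is right only for rough functions. The minimax exponent is $\gamma(s_*)$, where

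$$s_*=\max\{0,\;b-\nu,\;b-3\}.$$

The reason is that the value of a good action can be learned only by playing actions around it, and these may be much worse. The upper bound rests on a sharp inequality for this cost: the gap function, integrated over the $r$-neighborhood of its near-zeros, is essentially at most $r^{\min\{\nu,3\}}$. The lower bound uses rewards with ridges of maximizers, perturbed so that the feedback on the ridges does not change at all.

Section 5 gives three extensions, and Section 6 discusses related work.

**Notation.** The torus is $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. We write $\|x-y\|$ for the sup-norm distance and $A(r)=\{z:\operatorname{dist}(z,A)\le r\}$. For frequencies, $|k|$ is the Euclidean norm and $\langle k\rangle=(1+|k|^2)^{1/2}$. The characters are $\chi_k(x)=\exp(2\pi\mathrm i\,k\cdot x)$, and $f_k$ denotes a Fourier coefficient of $f$. We let $h_j=2^{-j}$. Constants $c,C>0$ may change between occurrences. They depend only on the dimension, the reward class, the blur and the noise level. The symbol $\tilde\Theta$ hides powers of $\log n$.

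## 2. Kernel Bandits with Blurred Feedback

The action set is $\mathcal X=\mathbb T^d$. A *blur* is given by a random displacement $\zeta$ with known law, and acts by

$$Kf(x)=\mathbb E[f(x-\zeta)],\qquad K\chi_k=\kappa_k\chi_k,\qquad \kappa_k=\mathbb E[\chi_k(-\zeta)].$$

An *instance* is an unknown function $f$ from a known class $\mathcal F$. In round $t$ the learner plays $x_t\in\mathcal X$ and observes $y_t=Kf(x_t)+\xi_t$, where the $\xi_t$ are independent $\mathcal N(0,\sigma^2)$ variables and $\sigma>0$. With the gap $\Delta(x)=\max_{\mathcal X}f-f(x)$, the regret and the minimax regret are

$$\mathfrak R_n=\mathbb E\Big[\sum_{t=1}^n\Delta(x_t)\Big],\qquad \mathfrak R_n^*=\inf_{\text{policies}}\ \sup_{f\in\mathcal F}\ \mathfrak R_n .$$

Fix $\nu>0$ and a smooth even function $\Phi:\mathbb R^d\to[0,1]$ that equals one for $|\omega|\le1$ and zero for $|\omega|\ge2$. Let $S_hf=\sum_k\Phi(hk)f_k\chi_k$. For continuous real $f$, define

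$$\|f\|_H^2=\sum_k\langle k\rangle^{2\nu+d}|f_k|^2,\qquad \|f\|_C=\max\Big\{\|f\|_\infty,\ \sup_{0<h\le1}h^{-\nu}\|f-S_hf\|_\infty\Big\}.$$

The first norm is equivalent to the reproducing kernel Hilbert space (RKHS) norm of the periodic Matérn kernel. The second is the Hölder–Zygmund norm, which is equivalent to the usual Hölder norm when $\nu$ is not an integer. Cauchy–Schwarz gives $\sum_{|k|>1/h}|f_k|\le Ch^\nu\|f\|_H$ and $\sum_k|f_k|\le C\|f\|_H$. Hence $\|f\|_C\le C\|f\|_H$, and the next assumption covers balls of either norm.

**Assumption 1 (Smoothness).** There are $B_0,B>0$ with $\{\|f\|_H\le B_0\}\subset\mathcal F\subset\{\|f\|_C\le B\}$.

**Assumption 2 (Degree of Ill-Posedness).** There is an $a>0$ with $c\langle k\rangle^{-a}\le|\kappa_k|\le C\langle k\rangle^{-a}$ for all $k\in\mathbb Z^d$.

**Assumption 3 (Regularity).** There is a smooth $m:\mathbb R^d\to\mathbb C$ with $m(k)=1/\kappa_k$ on $\mathbb Z^d$ and $|\partial^\alpha m(\omega)|\le C_\alpha\langle\omega\rangle^{a-|\alpha|}$ for all multi-indices $\alpha$.

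Regularity means that the fine detail of $f$ near a point can be read from $Kf$ near the same point. Section 5.1 shows that the rate can change without it.

### 2.1 Examples

The following blurs satisfy Assumptions 2 and 3 for every width $\tau>0$.

**Example 1 (Matérn Blur).** Let $\zeta=\tau\sqrt{2V}\,Z$, where $Z$ is standard normal and $V$ is an independent gamma variable with shape $a/2$. Then $\kappa_k=(1+4\pi^2\tau^2|k|^2)^{-a/2}$. This realizes every degree $a>0$.

**Example 2 (Laplace Blur).** A displacement with density proportional to $e^{-|x|/\tau}$ is the case $a=d+1$ of Example 1. For $d=2$, it is the planar Laplace mechanism used for location privacy (Andrés et al., 2013).

**Example 3 (Lagging Sensor).** Let $d=1$ and let $\zeta$ be exponential with mean $\tau$. Then $\kappa_k=(1+2\pi\mathrm i\tau k)^{-1}$ and $a=1$.

## 3. Elimination with Power-Law Sampling

Phased elimination (Auer and Ortner, 2010) maintains a set $A_j$ of plausibly optimal actions. Algorithm 1 uses this set to decide which rewards to estimate, but draws its queries from all of $\mathcal X$. We first state it for general *weights* $w_j(x,z)$ and a general *sampling profile* $q_j$, which is a positive bounded function that may depend on $A_j$.

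For a parameter $s\ge0$, put

$$\epsilon_j=Bh_j^\nu,\qquad J=\Big\lceil\frac{\log_2n}{3\nu+s}\Big\rceil,\qquad L=C_0\log^2n .$$

The class $\mathcal F$ is uniformly Hölder continuous. Hence there is a grid $A_0$, of size polynomial in $n$, that contains a point with gap at most $\epsilon_J$ for each $f\in\mathcal F$.

> **Algorithm 1.** For $j=0,\dots,J$, stopping early if the horizon is reached:
>
> 1. Let $Z_j=\int q_j$ and $n_j=\lceil LZ_jh_j^{-2\nu}\rceil$.
> 2. Play independent draws $z_1,\dots,z_{n_j}$ from the density $q_j/Z_j$, and observe $y_1,\dots,y_{n_j}$.
> 3. For $x\in A_j$, compute $\displaystyle\hat f_j(x)=\frac{Z_j}{n_j}\sum_{i=1}^{n_j}\frac{w_j(x,z_i)}{q_j(z_i)}\,y_i$.
> 4. Set $A_{j+1}=\{x\in A_j:\hat f_j(x)\ge\max_{A_j}\hat f_j-4\epsilon_j\}$.
>
> In the remaining rounds, play any point of $A_{J+1}$.

**General Regret Bound.** The analysis needs bounds on the bias, the variance and the cost of sampling.

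**Theorem 1.** Suppose the following hold for all $f\in\mathcal F$, all $j\ge0$, all finite nonempty $A_j$ and all $x\in A_j$:

- (i) $\big|f(x)-\int w_j(x,z)Kf(z)\,dz\big|\le\epsilon_j$.
- (ii) $|w_j(x,\cdot)|\le Cq_j$ and $\int w_j(x,z)^2/q_j(z)\,dz\le C(j+1)$.
- (iii) If $\Delta\le9\epsilon_{j-1}$ on $A_j$, then $\int\Delta q_j\le C(j+1)^2h_j^{-s}$.

Then Algorithm 1 with a large enough constant $C_0$ satisfies $\mathfrak R_n\le Cn^{\gamma(s)}\log^4n$ for $n\ge2$.

*Proof.* For the analysis, let all phases run to completion. Condition on the history before phase $j$ and fix $x\in A_j$. The estimate $\hat f_j(x)$ averages $n_j$ independent copies of $X=Wy$, where $W=Z_jw_j(x,z)/q_j(z)$. The mean of $X$ is the integral in (i).

By (ii), $|W|\le CZ_j$ and $\mathbb E[W^2]\le CZ_j(j+1)$. Since $|Kf|\le B$, we also have $\mathbb E[|y|^p\mid z]\le p!\,C^p$. Therefore

$$\mathbb E|X|^p\le\tfrac{p!}{2}\,v\,u^{p-2}\quad\text{for integers }p\ge2,\qquad v=CZ_j(j+1),\quad u=CZ_j .$$

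Under this moment condition, Bernstein's inequality (Boucheron et al., 2013, Corollary 2.11) gives

$$\mathbb P\big(|\hat f_j(x)-\mathbb EX|>\epsilon_j\big)\le2\exp\Big(-\frac{n_j\epsilon_j^2}{2(v+u\epsilon_j)}\Big)\le2\exp\Big(-\frac{cL}{j+1}\Big).$$

Call phase $j$ *accurate* if $|\hat f_j-f|\le2\epsilon_j$ on $A_j$. By (i) and a union bound, all phases are accurate with probability at least $1-1/n$. The complementary event contributes at most $2B$ to the regret.

Let $x^\circ$ be the best grid point. As long as the phases are accurate, $x^\circ$ is not eliminated, and each $x\in A_{j+1}$ satisfies $f(x)\ge f(x^\circ)-8\epsilon_j$. Thus, if the phases before $j$ are accurate, then $\Delta\le9\epsilon_{j-1}$ on $A_j$. For $j=0$ this holds because $\Delta\le2B$. On this event, (iii) bounds the conditional expected regret of phase $j$ by

$$\frac{n_j}{Z_j}\int\Delta q_j\le2B+CL(j+1)^2h_j^{-(2\nu+s)}.$$

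We sum over $j$ and add the final rounds to get

$$\mathfrak R_n\le Ch_J^{-(2\nu+s)}\log^4n+9n\epsilon_J .$$

The claim follows because $h_J$ is within a factor of two of $n^{-1/(3\nu+s)}$. ∎

### 3.1 Weights and Sampling for Regular Blurs

**Weights.** We use a deconvolution kernel (Stefanski and Carroll, 1990),

$$w_j(x,z)=\sum_k\frac{\Phi(h_jk)}{\kappa_k}\,\chi_k(x-z).\tag{1}$$

It is real, and $\int w_j(x,z)Kf(z)\,dz=S_{h_j}f(x)$. Condition (i) therefore follows from Assumption 1. The next lemma is a standard kernel estimate, proved in Appendix A.

**Lemma 2.** Under Assumption 3, $|w_j(x,z)|\le C(h_j+\|x-z\|)^{-(d+a)}$.

**Sampling Profile.** The weights can have polynomial tails, so distant observations matter. We match them with

$$q_j(z)=\big(h_j+\operatorname{dist}(z,A_j)\big)^{-b}.\tag{2}$$

For $x\in A_j$ we have $q_j(z)\ge(h_j+\|x-z\|)^{-b}$. Lemma 2 then gives

$$\frac{|w_j(x,z)|}{q_j(z)}\le C(h_j+\|x-z\|)^a\le C,\qquad\int\frac{w_j(x,z)^2}{q_j(z)}\,dz\le C\int\frac{dz}{(h_j+\|z\|)^d}\le C(j+1).\tag{3}$$

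This is condition (ii). Condition (iii) is the subject of the next section.

**Computation.** For fixed $d$ and $\nu$, the grid size and the number of Fourier modes are polynomial in $n$. The algorithm solves no design problem and does not estimate the gaps of eliminated actions.

## 4. Regret Bounds

The regret is governed by how bad the actions near a good action can be. Next to a curved maximum, the gap at distance $r$ is of order $r^2$, however smooth the function is. But strongly curved near-maximizers cannot be dense, and so on average we gain one more power of $r$.

### 4.1 The Cost of Sampling Near Good Actions

**Lemma 3.** Let $G:\mathbb T^d\to[0,\infty)$ have continuous third partial derivatives bounded by $M$. If $G\le\eta$ on a closed nonempty set $A$, then for all $r>0$,

$$\int_{A(r)}G\le C(\eta+Mr^3),$$

where $C$ depends only on $d$.

*Proof.* We first show that $G$ can be large on $A(r)$ only where it has positive curvature. View $G$ as a periodic function on $\mathbb R^d$. Let $x\in A(r)$, and choose $y$ with $\|x-y\|\le r$ and $G(y)\le\eta$. Let $P$ be the second-order Taylor polynomial of $G$ at $x$. On the cube $D=y+[-r,r]^d$ we have $|G-P|\le C_1Mr^3$. Hence $p=P+C_1Mr^3$ satisfies $p\ge G\ge0$ on $D$.

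All norms on quadratic polynomials are equivalent. After rescaling $D$ to the unit cube, this shows that $\sup_Dp$ is at most a dimensional constant times the average of $|p|=p$ over $D$. Computing the average gives

$$G(x)\le C\Big(p(y)+\frac{r^2}{6}\sum_i\partial_i^2G(x)\Big)\le C_2(\eta+Mr^3)+C_2r^2\max_i\big(\partial_i^2G(x)\big)_+ .$$

Put $\rho^2=2C_2r^2$. Then either $G(x)\le2C_2(\eta+Mr^3)$, or $x$ belongs to one of the sets

$$E_i=\{0<G\le\rho^2\,\partial_i^2G\},\qquad i=1,\dots,d.$$

It remains to prove that $\int_{E_i}G\le60M\rho^3$.

By Fubini's theorem, we may restrict $G$ to a line in direction $i$. We obtain a 1-periodic function $u\ge0$ with $|u'''|\le M$, and the set $E=\{0<u\le\rho^2u''\}$. Fix $t\in E$ and let $\lambda=u''(t)>0$. Since $u''$ has a zero in every period, $\lambda\le M$.

Let $I_t$ be the open interval with center $t$ and length $\lambda/M$. On this interval, $\lambda/2\le u''\le3\lambda/2$. Each $t'\in E\cap I_t$ therefore has $u(t')\le\frac32\lambda\rho^2$. By strong convexity,

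$$0\le u\Big(\frac{t+t'}2\Big)\le\frac{u(t)+u(t')}2-\frac{\lambda}{16}(t-t')^2\le\frac54\lambda\rho^2-\frac\lambda{16}(t-t')^2 .$$

Thus $|t-t'|\le5\rho$, and

$$\int_{E\cap I_t}u\le15\lambda\rho^3=15M\rho^3|I_t| .$$

Any compact subset of $E\cap[0,1]$ is covered by finitely many intervals $I_t$ with $t\in E\cap[0,1]$. A minimal subcover covers no point more than twice and lies in $[-\frac12,\frac32]$, so its total length is at most $4$. Summing over the subcover and using inner regularity proves the claim. ∎

The function $G=\sin^2(2\pi x_1)$ shows that additional smoothness does not improve the power $r^3$. Rougher functions are handled by smoothing.

**Lemma 4.** Let $f\in\mathcal F$, and suppose that $\Delta\le\eta$ on a closed nonempty set $A$. Then for all $i\ge0$,

$$\int_{A(h_i)}\Delta\le C\big(\eta+(i+1)h_i^{\min\{\nu,3\}}\big).$$

*Proof.* Let $G=\max f-S_{h_i}f+Bh_i^\nu$, so that $\Delta\le G\le\Delta+2Bh_i^\nu$. Write

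$$S_{h_i}f=S_1f+\sum_{l=1}^i(S_{h_l}f-S_{h_{l-1}}f).$$

Counting $S_1f$ as term $l=0$, term $l$ is a trigonometric polynomial of degree at most $2^{l+1}$ with sup norm at most $C2^{-l\nu}$. By Bernstein's inequality for such polynomials, each differentiation increases its sup norm by a factor of at most $C2^l$. Consequently, for $|\alpha|=p\ge1$,

$$\|\partial^\alpha G\|_\infty\le C\sum_{l=0}^i2^{l(p-\nu)}\le C(i+1)h_i^{\min\{\nu,p\}-p}.\tag{4}$$

Now apply Lemma 3, using (4) with $p=3$. ∎

### 4.2 Upper and Lower Bounds

**Theorem 5 (Upper Bound).** Under Assumptions 1–3, Algorithm 1 with the choices (1), (2) and $s=s_*$ satisfies $\mathfrak R_n\le Cn^{\gamma(s_*)}\log^4n$ for all $f\in\mathcal F$ and $n\ge2$.

*Proof.* Only condition (iii) of Theorem 1 remains. For each $z$, consider the largest $i\le j$ with $z\in A_j(h_i)$. Either $i=j$ or $\operatorname{dist}(z,A_j)>h_i/2$. Hence

$$q_j\le2^b\sum_{i=0}^jh_i^{-b}\,\mathbf 1_{A_j(h_i)} .$$

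Apply Lemma 4 with $\eta=9\epsilon_{j-1}\le Ch_i^\nu$ to obtain

$$\int\Delta q_j\le C\sum_{i=0}^j(i+1)h_i^{\min\{\nu,3\}-b}\le C(j+1)^2h_j^{-s_*}.\qquad∎$$

For the lower bounds, we construct instances in which every action reveals little information relative to its gap. The next lemma converts this property into regret. Its proof is a stopped change of measure, similar to the one of Lattimore (2022).

**Lemma 6.** Suppose that all functions in $\mathcal F$ are bounded by $B$ in absolute value. Let $\epsilon,\iota>0$, and let $F$ be a fixed function that is nonnegative on $\mathcal X$. Let $g$ be a random function such that both $f_\pm=-F\pm g$ belong to $\mathcal F$ and satisfy $\max_{\mathcal X}f_\pm\ge\epsilon$. If

$$\mathbb E\big[(Kg(x))^2\big]\le\iota\,(\epsilon+F(x))\quad\text{for all }x\in\mathcal X,$$

then $\mathfrak R_n^*\ge\frac14\min\{n\epsilon,\ \sigma^2/(4\iota)-2B\}$.

*Proof.* Denote the minimum by $D$ and assume $D>0$. Fix a policy. Let $T$ be the first round with $\sum_{t\le T}(\epsilon+F(x_t))\ge D$, so that $T\le n$. Since $\epsilon+F\le2B$, this sum is at most $D+2B$.

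For fixed $g$, let $\mathbb P_0$ and $\mathbb P_\pm$ be the laws of the history up to $T$ under $-F$ and $f_\pm$. The chain rule gives

$$\mathrm{KL}(\mathbb P_0,\mathbb P_\pm)=\frac1{2\sigma^2}\,\mathbb E_0\Big[\sum_{t\le T}(Kg(x_t))^2\Big].$$

The law $\mathbb P_0$ does not depend on $g$. The average of this divergence over $g$ is therefore at most $\iota(D+2B)/(2\sigma^2)\le1/8$. By the inequalities of Pinsker and Jensen, the average total variation distance between $\mathbb P_0$ and each $\mathbb P_\pm$ is at most $1/4$.

The gaps of $f_\pm$ satisfy $\Delta_++\Delta_-\ge2(\epsilon+F)$. Hence, on every history, at least one of the sums $R_\pm=\sum_{t\le T}\Delta_\pm(x_t)$ is at least $D$. It follows that the average of $\mathbb P_+(R_+\ge D)+\mathbb P_-(R_-\ge D)$ over $g$ is at least $1/2$. Some instance thus has regret at least $D/4$. ∎

**Theorem 7 (Lower Bound).** Under Assumptions 1 and 2, $\mathfrak R_n^*\ge cn^{\gamma(s_*)}$ for all large $n$.

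*Proof.* Let $s\ge0$. Suppose that for all large integers $N$, Lemma 6 applies with

$$\epsilon=cN^{-\nu},\qquad\iota=C\epsilon^2N^{-s}.\tag{5}$$

Then the choice $N=\lceil n^{1/(3\nu+s)}\rceil$ gives $\mathfrak R_n^*\ge cn^{\gamma(s)}$. We give one construction for each of the three possible values of $s_*$.

*Flat rewards.* Let $F=0$. Fix a smooth $\psi\ge0$ supported in $[1,2]^d$ with $\int\psi=2$, and put

$$g_0(x)=\epsilon N^{-d}\sum_k\psi(k/N)\sin(2\pi k\cdot x).\tag{6}$$

At $x=(1/(8N),0,\dots,0)$, each sine with a nonzero coefficient is at least $1/\sqrt2$. For large $N$, we therefore have $g_0(x)\ge\epsilon$ and $g_0(-x)\le-\epsilon$.

The function $g_0$ has $O(N^d)$ nonzero Fourier coefficients. They have size $O(\epsilon N^{-d})$ and sit at frequencies of order $N$. Thus $\|g_0\|_H\le C\epsilon N^\nu\le B_0/2$ when $c$ in (5) is small. Let $g=g_0(\cdot-\theta)$ with $\theta$ uniform on $\mathbb T^d$. By Parseval's identity,

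$$\mathbb E[(Kg(x))^2]=\|Kg_0\|_2^2\le C\epsilon^2N^{-b}.\tag{7}$$

This gives (5) with $s=b-\nu$.

*Ridges.* Let $F(x)=c_0\sin^2(2\pi x_1)$, with $c_0>0$ such that $\|F\|_H\le B_0/2$. For any $N\ge1$, define

$$\Omega=\{k\in\mathbb Z^d:\ k_1\text{ odd},\ N\le|k_1|\le2N,\ |k_i|\le N\text{ for }i\ge2\}.$$

This set has size of order $N^d$. For an odd integer $Q\ge3$, write $\tilde k=(Qk_1,k_2,\dots,k_d)$ and $\beta_k=\kappa_{\tilde k}/\kappa_k$. Assumption 2 gives $|\beta_k|\le CQ^{-a}$ on $\Omega$. Since $a>0$, we can fix $Q$, independently of $N$, so that $|\beta_k|\le1/2$. Define

$$g_0=\frac{\epsilon}{|\Omega|}\sum_{k\in\Omega}\frac{\chi_{\tilde k}-\beta_k\chi_k}{1-\beta_k},\qquad\text{so that}\qquad Kg_0=\frac\epsilon{|\Omega|}\sum_{k\in\Omega}\frac{\kappa_{\tilde k}}{1-\beta_k}\,(\chi_{\tilde k}-\chi_k).$$

The function $g_0$ is real because $\beta_{-k}=\overline{\beta_k}$. It equals $\epsilon$ at the origin and $-\epsilon$ at $(\frac12,0,\dots,0)$. As before, $\|g_0\|_H\le B_0/2$ whenever $\epsilon\le cN^{-\nu}$.

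Let $g=g_0(\cdot-\theta)$, where $\theta_1=0$ and the other coordinates of $\theta$ are uniform. Then $g$ takes both values $\pm\epsilon$ on $\{F=0\}$, so $\max f_\pm\ge\epsilon$. The feedback $Kg$, however, vanishes on this set. Indeed, $(Q-1)k_1/2$ is an integer, and $|\sin(lt)|\le|l||\sin t|$ for integers $l$, so

$$\big|e^{2\pi\mathrm iQk_1x_1}-e^{2\pi\mathrm ik_1x_1}\big|=2|\sin(\pi(Q-1)k_1x_1)|\le C\min\{1,N|\sin2\pi x_1|\}.$$

Apply Parseval's identity in the last $d-1$ coordinates. There are $O(N^{d-1})$ frequencies $(k_2,\dots,k_d)$. Each collects $O(N)$ terms with coefficients of size $O(\epsilon N^{-d-a})$. Therefore

$$\mathbb E[(Kg(x))^2]\le C\epsilon^2N^{1-b}\min\{1,N|\sin2\pi x_1|\}^2\le C\epsilon^2N^{3-b}F(x).\tag{8}$$

This gives (5) with $s=b-3$.

*Ridges at a fixed frequency.* Use the previous construction with $N=1$ and $\epsilon=cn^{-1/3}$. By (8), Lemma 6 applies with $\iota=C\epsilon^2$. It gives $\mathfrak R_n^*\ge cn^{2/3}=cn^{\gamma(0)}$. ∎

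### 4.3 Classification

The rate is decided by which of $\nu$, $3$ and $b=d+2a$ is smallest.

**Theorem 8 (Classification).** Under Assumptions 1–3,

$$\mathfrak R_n^*=\begin{cases}\tilde\Theta\big(n^{(\nu+b)/(2\nu+b)}\big)&\text{if }\nu\le\min\{3,b\},\\[3pt]\tilde\Theta\big(n^{(2\nu+b-3)/(3\nu+b-3)}\big)&\text{if }3\le\min\{\nu,b\},\\[3pt]\tilde\Theta\big(n^{2/3}\big)&\text{if }b\le\min\{\nu,3\}.\end{cases}$$

*Proof.* Combine Theorems 5 and 7. In the three cases, $s_*$ equals $b-\nu$, $b-3$ and $0$. ∎

With direct feedback, the exponent tends to $1/2$ as $\nu\to\infty$. With any fixed regular blur, however narrow, it tends to $2/3$. Table 1 gives an example of each case.

| Blur | $d$ | $a$ | $\nu$ | Deconvolution guess $\gamma(b-\nu)$ | **Minimax** $\gamma(s_*)$ | Uniform exploration $\gamma(b)$ |
|---|---|---|---|---|---|---|
| Laplace | 1 | 2 | 5/2 | 3/4 | **3/4** | 4/5 |
| Laplace | 2 | 3 | 9/2 | 25/34 | **28/37** | 34/43 |
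| Lagging sensor | 1 | 1 | 9/2 | 5/8 | **2/3** | 8/11 |

*Table 1: Regret exponents for the examples of Section 2.1.*

## 5. Extensions

### 5.1 Misaligned Sensors

Translating a blur does not change $|\kappa_k|$, and so does not change the difficulty of estimation from uniform samples. It can change the regret exponent, even when the translation is small and known.

**Theorem 9.** Under Assumptions 1 and 2, $\mathfrak R_n^*\le Cn^{\gamma(b)}\log^4n$. If $Kf(x)=K_0f(x-v)$ for a Matérn blur $K_0$ and some $v\in\mathbb T^d\setminus\{0\}$, then $\mathfrak R_n^*=\tilde\Theta(n^{\gamma(b)})$.

*Proof.* For the upper bound, use the weights (1) and the constant profile $q_j=h_j^{-b}$. Assumption 2 gives $|w_j|\le Ch_j^{-d-a}$ and $\int w_j(x,z)^2dz\le Ch_j^{-b}$. Theorem 1 therefore applies with $s=b$.

For the lower bound, let $\rho=\|v\|/4$. Choose a smooth $F\ge0$ with $\|F\|_H\le B_0/2$ that vanishes on $\{\|x\|\le\rho\}$ and equals some $c_0>0$ on $U=\{\|x-v\|\le2\rho\}$. Take $g_0$ from (6), and let $g=g_0(\cdot-\theta)$ with $\theta$ uniform on $\{\|\theta\|\le\rho/2\}$. For large $N$, we have $\max f_\pm\ge\epsilon$.

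The density of $\theta$ is bounded, so (7) gives $\mathbb E[(Kg(x))^2]\le C\epsilon^2N^{-b}F(x)$ on $U$. Outside $U$, we have $\|x-v-\theta\|\ge\rho$. Lemma 12 in Appendix A, applied to $N^a\psi(\omega)(1+4\pi^2\tau^2N^2|\omega|^2)^{-a/2}$, shows that $|Kg(x)|\le C_p\epsilon N^{-a-p}$ there, for every integer $p>d$. With $2p\ge d+\nu$, this gives $(Kg(x))^2\le C\epsilon^3N^{-b}$. Hence (5) holds with $s=b$. ∎

### 5.2 Action Sets with a Boundary

Now let $\mathcal X=[0,\frac12]^d$, where the side length is only a normalization. Let $\mathcal F$ be a ball in the Matérn RKHS on $\mathbb R^d$, which is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$. The Matérn blur on $\mathbb R^d$ is $K=\Lambda^{-1}$, where $\Lambda=(1-\tau^2\nabla^2)^{a/2}$. Two things change: rewards outside $\mathcal X$ affect the feedback, and maximizers need not be critical points.

**Theorem 10.** In this setting:

- (a) If $a$ is not an even integer, then $\mathfrak R_n^*=\Theta(n)$.
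- (b) If $a$ is an even integer, then $\mathfrak R_n^*=\tilde\Theta(n^{\gamma(s)})$ with $s=b-\min\{\nu,2\}$.

*Proof.* (a) Let $u\ge0$ be smooth and nonzero, with compact support in $\{x_1<-1\}$. Then $g=\Lambda u$ is a Schwartz function, and $Kg=0$ on $\mathcal X$. For $\alpha=a/2$ and $\lambda>0$, the Cauchy–Saalschütz formula reads

$$\Gamma(-\alpha)\lambda^\alpha=\int_0^\infty\Big(e^{-t\lambda}-\sum_{0\le l<\alpha}\frac{(-t\lambda)^l}{l!}\Big)\frac{dt}{t^{1+\alpha}} .$$

Apply it to the Fourier multiplier of $1-\tau^2\nabla^2$. The polynomial terms are differential operators and vanish off the support of $u$. For $x\in\mathcal X$, we obtain

$$\Gamma(-\alpha)\,g(x)=\int_0^\infty e^{-t}\,\big(e^{t\tau^2\nabla^2}u\big)(x)\,\frac{dt}{t^{1+\alpha}} .$$

Each Gaussian convolution of $u$ is strictly decreasing in $x_1$ on $\mathcal X$, so $g$ is not constant there. For small $c$, the instances $\pm cg$ lie in $\mathcal F$ and give identical feedback. At every action, their gaps sum to the same positive constant. The regret is therefore linear.

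(b) Now $\Lambda$ is a differential operator. We start with the upper bound. Fix a smooth $\varphi$ supported in $(0,\frac14)^d$ with integral one and vanishing moments of orders $1,\dots,\lceil\nu\rceil$. Let $\varphi_{x,j}$ be $h_j^{-d}\varphi(\cdot/h_j)$, translated to $x$ and reflected coordinatewise so that its support lies in $\mathcal X$.

Use the profile (2) and the weights $w_j(x,\cdot)=\Lambda\varphi_{x,j}$. These weights are bounded by $Ch_j^{-d-a}$ and supported within distance $h_j$ of $x$, so (3) holds. Moreover, $\int w_j(x,\cdot)Kf=\int\varphi_{x,j}f$. The Fourier transform of $\varphi$ differs from one by at most $C\min\{1,|\omega|\}^{\lceil\nu\rceil+1}$. By Cauchy–Schwarz, the squared bias is at most

$$C\int\langle\omega\rangle^{-2\nu-d}\min\{1,h_j|\omega|\}^{2\lceil\nu\rceil+2}\,d\omega\le Ch_j^{2\nu}.$$

Thus (i) holds for a large enough $B$.

For (iii), let $r=h_i$ and suppose $\Delta\le\eta$ on $A$. Define $G$ as in Lemma 4, with $S_h$ the multiplier $\Phi(h\omega)$ on $\mathbb R^d$. The proof of (4) is unchanged. It bounds the first and second derivatives of $G$ by $M=C(i+1)r^{\min\{\nu,2\}-2}$.

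Let $x\in\mathcal X$ be within distance $r$ of some $y\in A$. If $x$ is farther than $2r$ from the boundary, then $2y-x\in\mathcal X$ and

$$G(x)\le G(x)+G(2y-x)\le2G(y)+CMr^2 .$$

The remaining points have volume at most $Cr$ and satisfy $G(x)\le G(y)+CMr$. Hence Lemma 4 holds with $\min\{\nu,2\}$ in place of $\min\{\nu,3\}$. The proof of Theorem 5 now gives the upper bound.

For the lower bound, fix a smooth compactly supported $\vartheta$ that equals one near $\mathcal X$. Given a periodic $g$ from Theorem 7, put $\bar g=\Lambda(\vartheta Kg)$. Since $\Lambda$ is local, $\bar g=g$ and $K\bar g=Kg$ on $\mathcal X$. Multiplication by $\vartheta$ maps each periodic Sobolev space boundedly into the corresponding space on $\mathbb R^d$. The RKHS norm of $\bar g$ is therefore at most $C\|g\|_H$.

In both constructions, restrict the random coordinates of $\theta$ to $[\frac18,\frac38]$. This costs a constant factor in (7) and (8). The flat construction gives (5) with $s=b-\nu$. For the ridges, take $F=c_0\vartheta\sin(2\pi x_1)$, which is nonnegative on $\mathcal X$ and vanishes on two opposite faces. Since $\min\{1,t\}^2\le t$, the first bound in (8) is at most $C\epsilon^2N^{2-b}F(x)$. This gives (5) with $s=b-2$. ∎

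### 5.3 Gaussian Blur

We return to the torus. Let $\zeta\sim\mathcal N(0,\tau^2I)$, and let

$$\mathcal F=\Big\{f:\sum_ke^{2\pi^2\ell^2|k|^2}|f_k|^2\le1\Big\}.$$

This is an RKHS ball of the periodic squared exponential kernel with lengthscale $\ell$. Here the width of the blur enters the exponent.

**Theorem 11.** With $\mu=4\tau^2/\ell^2$, we have $\mathfrak R_n^*=n^{(2+\mu)/(3+\mu)+o(1)}$.

*Proof.* Choose an odd $N=\Theta(\sqrt{\log n})$ such that $\delta=e^{-\pi^2\ell^2N^2}$ equals $n^{-1/(3+\mu)+o(1)}$. Since $\kappa_k=e^{-2\pi^2\tau^2|k|^2}$, we have $\kappa_k^2\ge\delta^\mu$ for $|k|\le N$, with equality at $|k|=N$.

For the upper bound, play $n_0=\lceil\delta^{-2-\mu}\rceil$ uniform actions. For $|k|\le N$, estimate $f_k$ by the average of $y_t\overline{\chi_k(x_t)}/\kappa_k$. Each estimate has expected error at most $C\delta$. Cauchy–Schwarz also gives $\sum_{|k|>N}|f_k|\le CN^d\delta$. Committing to a maximizer of the estimated function therefore yields regret at most $Cn_0+CnN^d\delta$, as required.

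For the lower bound, let $F=c_0\sin^2(2\pi x_1)$, $\epsilon=c\delta$ and

$$g(x)=\epsilon\,\frac{\cos(2\pi Nx_1)-\beta\cos(2\pi(N-2)x_1)}{1-\beta},\qquad\beta=e^{-2\pi^2\tau^2(N^2-(N-2)^2)}.$$

For large $n$ we have $\beta\le1/2$, and $-F\pm g\in\mathcal F$ when $c_0$ and $c$ are small. The function $g$ equals $\epsilon$ at $x_1=0$ and $-\epsilon$ at $x_1=\frac12$. Finally,

$$|Kg(x)|\le2\epsilon\delta^{\mu/2}\,|\cos(2\pi Nx_1)-\cos(2\pi(N-2)x_1)|\le4\epsilon\delta^{\mu/2}|\sin2\pi x_1| .$$

Lemma 6 applies with $\iota=C\delta^{2+\mu}$ and completes the proof. ∎

## 6. Related Work

For kernel bandits with direct feedback, the Matérn lower bound is due to Scarlett et al. (2017). Our flat construction is a version of their hidden bump. Elimination algorithms for this setting were given by Li and Scarlett (2022) and by Camilleri et al. (2021), who also use importance-weighted estimates. Liu et al. (2021) treat Hölder classes. Pairing a Sobolev lower bound with a Hölder upper bound follows Singh (2021).

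Several papers consider averaged observations. Oliveira et al. (2019) study uncertain inputs, where the target of optimization is the averaged function. Zhang et al. (2022, 2024) seek the optimum of the underlying function from aggregated or integrated feedback in a Gaussian process model. We are not aware of matching minimax bounds on cumulative regret in this line of work.

Deconvolution has a long history in statistics (Stefanski and Carroll, 1990; Fan, 1991; Delaigle et al., 2006). The closest sequential work is by Paquier et al. (2026), who establish minimax rates for minimizing a smooth function or its derivatives from noisy function values. Minimizing a derivative is an ill-posed problem of the same kind as ours. Their regret is evaluated at estimators that need not be the query points. Charging the queries themselves produces the second and third cases of Theorem 8.

That informative actions may be costly is a central theme of partial monitoring (Bartók et al., 2014) and of information-directed sampling (Russo and Van Roy, 2014). Lemma 6 applies their comparison of information with regret. Kirschner et al. (2020, 2023) prove regret bounds for RKHS rewards with linear feedback in terms of alignment constants. In our setting the global constant is

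$$\sup_g\ \sup_{x,y}\ \frac{(g(x)-g(y))^2}{\|Kg\|_\infty^2},$$

which is infinite, as high-frequency cosines show. Lattimore (2022) characterizes regret exponents for games with infinitely many outcomes but finitely many actions.

Finally, the covering in Lemma 3 uses intervals whose length is set by the local curvature. This device is familiar from the analysis of nonnegative functions by Fefferman and Phong (1978).

## 7. Conclusion

We determined the minimax regret exponent of periodic Matérn and Hölder bandits under every regular blur of polynomial degree. The exponent depends on the cost of sampling around near-optimal actions, and one power-law sampling rule attains it in all three regimes. Our bounds leave a logarithmic gap, and they assume that the blur and the smoothness are known. Blurs whose Fourier transform has zeros, such as box averages, are not covered.

## Appendix A. Additional Proofs

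**Lemma 12.** Let $p>d$ be an integer. Let $\psi$ be smooth and supported in $\{|\omega|\le R\}$, with all derivatives of order at most $p$ bounded by $M$. Then for $0<h\le1$ and $z\in\mathbb T^d$,

$$\Big|\sum_k\psi(hk)\chi_k(z)\Big|\le C_{p,R}\,M\,h^{-d}(1+\|z\|/h)^{-p}.$$

*Proof.* Integration by parts shows that the inverse Fourier transform satisfies $|\check\psi(x)|\le CM(1+\|x\|)^{-p}$ on $\mathbb R^d$. By Poisson summation, the sum equals $h^{-d}\sum_{l\in\mathbb Z^d}\check\psi((z+l)/h)$.

Represent $z$ in $[-\frac12,\frac12]^d$. The term $l=0$ obeys the stated bound. For $l\ne0$ we have $\|z+l\|\ge\|l\|/2$ in $\mathbb R^d$, so the remaining terms contribute at most $CMh^{p-d}$. This also obeys the bound, because $1+\|z\|/h\le2/h$. ∎

### A.1 Proof of Lemma 2

Put $\psi_0=\Phi m$. For $i\ge1$, put

$$\psi_i(\omega)=h_i^a\,\big(\Phi(\omega)-\Phi(2\omega)\big)\,m(\omega/h_i).$$

Telescoping gives $\Phi(h_jk)m(k)=\sum_{i=0}^jh_i^{-a}\psi_i(h_ik)$. For $i\ge1$, the function $\psi_i$ is supported in $\{\frac12\le|\omega|\le2\}$, where $\langle\omega/h_i\rangle$ is of order $1/h_i$. By Assumption 3, each derivative of $\psi_i$ is therefore bounded uniformly in $i$.

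Write $r=\|x-z\|$, and apply Lemma 12 with an integer $p>d+a$:

$$|w_j(x,z)|\le C\sum_{i=0}^jh_i^{-(d+a)}(1+r/h_i)^{-p}.$$

The sum is at most $Ch_j^{-(d+a)}$. For $r>0$, splitting it at $h_i=r$ gives two geometric series, each at most $Cr^{-(d+a)}$. The smaller of the two bounds is at most $C(h_j+r)^{-(d+a)}$. ∎
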